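# TempTest: Sorting by Template for Sample Optimal Identity Testing under Label Mismatch

Claude

*Autonomous unpublished manuscript*

## Abstract

A model may have the right probabilities and attach them to the wrong labels. Canonne and Wimmer studied how many samples are needed to detect this on a domain of size $n$. Their bounds leave open the dependence on the distance $\varepsilon$ and the cost of tolerating a smaller distance $\alpha$. We determine both with Template Testing (TempTest), which sorts the labels and pools samples along the vector of probabilities shared by the model and the data. Without tolerance, the sample complexity is $\Theta(\min\{\sqrt n/\varepsilon^2,\ \log^2(2+n\varepsilon^4)/\varepsilon^4\})$. With tolerance $\alpha\le\varepsilon/2$ and $\varepsilon$ bounded away from 1, it is
$$\min\Big\{\frac{\sqrt n}{\varepsilon^2},\frac1{\varepsilon^4}\Big\}+\frac{n}{\sinh^2(\kappa(\varepsilon)/2\alpha)}$$
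up to powers of $\log n$, where $\kappa$ is the optimal function in Pinsker's inequality. For every fixed pair $0<\alpha<\varepsilon<1$, it is exactly $\Theta(n/\log n)$.

## 1 Introduction

*Identity testing under label mismatch* (Canonne and Wimmer 2021) gives a tester a distribution $q$ on $n$ labels and samples from an unknown relabeling $p$ of $q$. The tester must decide whether $p$ is within $\alpha$ of $q$ or at least $\varepsilon$ away in total variation. For $\alpha=0$ and constant $\varepsilon$, the promise lowers the cost from $\sqrt n$ samples to $\log^2 n$. Three questions have remained open. *(1) Dependence on the distance.* The known bounds are $O(\log^2 n/\varepsilon^4)$ and, when $\varepsilon$ is not too small, $\Omega(\log^2 n/\varepsilon^2)$. *(2) Constant tolerance.* The known lower bound is $n^{1-o(1)}$ when $\alpha$ is close to $\varepsilon$, and of order $\sqrt n$ when $\varepsilon/\alpha$ is a large constant. The upper bound is $O(n/\log n)$. *(3) The transition.* It is not known how the cost passes from polylogarithmic to nearly linear as $\alpha$ grows.

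We describe these questions with a term from multi-task reinforcement learning. Sun, Yin and Huang (2021) separate a transition vector into its sorted values, called its *template*, and a permutation. They then save samples by pooling observations according to rank. Under label mismatch the template is known and only the permutation is in doubt. We ask how much the pooled ranks reveal about the permutation.

Consider a ladder of $J$ levels, each of total mass about $1/J$, where the probability of a label doubles from one level to the next. Let a constant fraction of the labels trade values with labels of a neighboring level. The distribution moves by a constant, but the gains and losses of each level cancel, except at the two ends. Exchanging a few labels directly between the ends produces the same level totals and moves the distribution by only $O(1/J)$. Thus pooling confuses a large mismatch with a tolerated one once $J$ is of order $1/\alpha$. Such a ladder is tall, so its heaviest labels are exponentially heavier than $1/n$ and are cheap to inspect individually.

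Our main observation is that this example, suitably tuned, is the worst case for all parameters.

**Summary of Contributions:** **(1)** We find the sample complexity without tolerance *up to a constant factor*, for all $n$ and all small $\varepsilon$. **(2)** We find the *trade-off between tolerance and sample size* up to logarithmic factors, including the exact exponent $\kappa(\varepsilon)/\alpha$. **(3)** We prove that *every constant tolerance* costs $\Theta(n/\log n)$, as it does without the promise.

## 2 Related Work

**Identity Testing without a Promise.** The cost is $\Theta(\sqrt n/\varepsilon^2)$ for $\alpha=0$ (Paninski 2008; Valiant and Valiant 2017) and $\Theta(n/\log n)$ for constant tolerance (Valiant and Valiant 2011a,b). Canonne et al. (2022) determine the trade-off up to logarithmic factors. Their lower bounds do not apply here, because their hard distributions are not relabelings of the reference.

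**Distributions with a Shared Template.** Sorted transition vectors are used for estimation and exploration by Asadi et al. (2019) and Sun, Yin and Huang (2021). The latter assume a gap between consecutive probabilities in order to recover the permutation. Testing a proposed permutation needs no such gap.

**Lower Bound Techniques.** We use the second moment method as in Paninski (2008), and moment matching as in Valiant and Valiant (2011a) and Wu and Yang (2016). Smoothing by extra labels is also an idea of Valiant and Valiant (2011a). Our comparison of shuffled and independent observations is an elementary relative of results of Stam (1978) and Han and Niles-Weed (2024). The new difficulty is to match moments while both hypotheses remain exact permutations of one vector.

**Comparison with Canonne and Wimmer (2021).** Their tester already examines cumulative masses in sorted order, and their lower bound uses geometrically spaced levels. We build on both ideas. We add an inequality for cumulative masses with the optimal leading constant, a separate test for heavy labels, and a tolerant construction that matches the inequality.

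## 3 Preliminaries and Notations

**Standard Notations.** Logarithms are natural. We write $\mathrm{TV}$, $\mathrm{KL}$ and $\mathrm H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$ for the usual divergences. The unit mass at $x$ is $\delta_x$, and $\|\nu\|$ is the total absolute mass of a signed measure. Multisets are identified with counting measures. The notations $\tilde O$ and $\tilde\Theta$ hide powers of $\log n$ only. We fix $\bar\varepsilon<1$, assume $\varepsilon\le\bar\varepsilon$, and let constants depend on $\bar\varepsilon$.

**Sample Complexity.** Let $\Pi(q)$ be the set of permutations of $q$. A tester knows $q$ and samples from $p\in\Pi(q)$. With probability at least $2/3$, it must accept if $\mathrm{TV}(p,q)\le\alpha$ and reject if $\mathrm{TV}(p,q)\ge\varepsilon$. The *sample complexity* $\mathcal N(n,\alpha,\varepsilon)$ is the least number of samples that suffices for every $q$ on $n\ge2$ labels. It is nondecreasing in $n$ and $\alpha$.

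**The Pinsker Function.** Define
$$\kappa(t)=\min_{0<\beta\le1-t}\mathrm{KL}\big(\mathrm{Ber}(\beta+t)\,\|\,\mathrm{Ber}(\beta)\big).$$
This function is convex and increasing, with $\kappa(0)=0$ and $\kappa(t)\ge2t^2$. Every pair of distributions satisfies $\mathrm{KL}\ge\kappa(\mathrm{TV})$ (Vajda 1970; Fedotov, Harremoës and Topsøe 2003).

**Known Testers.** We use the following results for a known reference and an arbitrary unknown distribution on $k$ labels. Each holds with any fixed error probability.

- **(F1)** Distance $0$ can be distinguished from distance at least $\eta$ with $O(\sqrt k/\eta^2)$ samples (Valiant and Valiant 2017).
- **(F2)** For $\alpha\le\eta/2$, distance at most $\alpha$ can be distinguished from distance at least $\eta$ with $\tilde O(\sqrt k/\eta^2+k\alpha/\eta^2+k\alpha^2/\eta^4)$ samples (Canonne et al. 2022). When $\alpha/\eta$ exceeds a constant, the empirical distribution suffices.
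- **(F3)** The distance can be estimated to any fixed accuracy with $O(k/\log k)$ samples (Valiant and Valiant 2011b).
- **(F4)** With $O(\xi^{-2})$ samples, all empirical prefix sums are accurate within $\xi$ (Dvoretzky, Kiefer and Wolfowitz 1956).

## 4 Testing with Templates

### 4.1 Template Deficit: A Summary of the Mismatch

**Definition 1 (Template).** The *template* of a distribution is the list of its probabilities in nonincreasing order. We name the labels so that $q_1\ge\dots\ge q_n$. Then $q$ is the template of every $p\in\Pi(q)$.

**Definition 2 (Deficit and Head Loss).** The *deficit* of $p$ and its *head loss* at rank $k$ are
$$D^*=\max_j\sum_{i\le j}(q_i-p_i),\qquad \eta_k=\sum_{i\le k}(q_i-p_i)_+ .$$

Both quantities are at most $\mathrm{TV}(p,q)$. For a general $p$, both can be tiny while the distance is large. A shared template limits this effect.

**Lemma 3 (Template Inequality).** For $p\in\Pi(q)$, $1\le k\le n$ and $\theta>0$,
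$$(1+\theta)\,\kappa\Big(\frac{\mathrm{TV}(p,q)-\eta_k}{1+\theta}\Big)\le D^*\log\Big(1+\frac n{\theta k}\Big).$$

The proof is in Appendix B.1.

### 4.2 TempTest: Template Testing

The tester examines the $k$ heaviest labels individually and sees the others only through pooled counts.

> **Algorithm 1: TempTest**
>
> **Input:** template $q$; tolerance $\alpha$; head size $k$; head threshold $\eta\ge2\alpha$; accuracy $\xi$
>
> 1. Merge the labels of rank greater than $k$ into one label.
> 2. Test the merged distribution for distance at most $\alpha$ against distance at least $\eta$, by (F1) or (F2). Reject if this test rejects.
> 3. Compute the empirical deficit $\hat D$ from $O(\xi^{-2})$ unmerged samples.
> 4. Reject if $\hat D>\alpha+\xi$. Otherwise accept.

The merged distance lies between $\eta_k$ and $\mathrm{TV}(p,q)$. Hence, with probability at least $2/3$, TempTest accepts when $\mathrm{TV}(p,q)\le\alpha$ and rejects when
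$$\eta_k\ge\eta\quad\text{or}\quad D^*>\alpha+2\xi. \tag{1}$$
Lemma 3 tells us how to choose $k,\eta,\xi$ so that every far distribution satisfies (1).

## 5 Theoretical Analysis

**Theorem 4 (Sample Complexity without Tolerance).** For $n\ge2$ and $0<\varepsilon\le1/256$,
$$\mathcal N(n,0,\varepsilon)=\Theta\Big(\min\Big\{\frac{\sqrt n}{\varepsilon^2},\ \frac{\log^2(2+n\varepsilon^4)}{\varepsilon^4}\Big\}\Big).$$

**Remark.** (1) The fourth power of $1/\varepsilon$ is necessary, but the factor $\log^2n$ in the earlier upper bound can be reduced. (2) The promise saves more than a constant factor exactly when $n\varepsilon^4\to\infty$.

**Proof Sketch.** We run TempTest with $k\approx\varepsilon^{-4}$. For the lower bound, adjacent levels of the ladder differ by a factor $1+\Theta(\varepsilon)$, and the number of exchanges tapers off toward both ends. Details are in Appendix B.2.

**Theorem 5 (Sample Complexity with Tolerance).** Uniformly over $n\ge2$, $0<\varepsilon\le\bar\varepsilon$ and $0<\alpha\le\varepsilon/2$,
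$$\mathcal N(n,\alpha,\varepsilon)=\tilde\Theta\Big(\min\Big\{\frac{\sqrt n}{\varepsilon^2},\frac1{\varepsilon^4}\Big\}+\frac n{\sinh^2(L/2)}\Big),\qquad L=\frac{\kappa(\varepsilon)}\alpha .$$

**Remark.** (1) The last term has order $ne^{-L}$ for $L\ge1$ and order $n\alpha^2/\varepsilon^4$ for $L\le1$. (2) For fixed $\varepsilon$ and $\alpha=a/\log n$, the cost is $\tilde\Theta(n^{\max\{0,\,1-\kappa(\varepsilon)/a\}})$. Every exponent in $[0,1)$ therefore occurs.

**Proof Sketch.** By Lemma 3, a head of size about $ne^{-L}$ suffices. For the lower bound, we build a ladder of logarithmic height $L$ with a close and a far permutation that have equal level totals. Extra labels equalize the higher moments of each level. A reserve group holds the unused extra values, which preserves the template. Details are in Appendices B.3 and B.4.

**Comparison with a tester that has no promise.** For fixed $\varepsilon$, such a tester needs nearly linearly many samples whenever $\alpha$ is at least an inverse power of $\log n$ (Canonne et al. 2022). TempTest needs polylogarithmically many for all $\alpha\le\kappa(\varepsilon)/\log n$, and the constant $\kappa(\varepsilon)$ cannot be increased.

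**Theorem 6 (Sample Complexity with Constant Tolerance).** For every fixed $0<\alpha<\varepsilon<1$,
$$\mathcal N(n,\alpha,\varepsilon)=\Theta(n/\log n),$$
with constants depending on $\alpha$ and $\varepsilon$.

**Proof Sketch.** We use the same construction with a finer comparison of the observations, which allows individual labels to appear logarithmically often. Details are in Appendix B.5.

## 6 Conclusion and Discussion

Knowing the template reduces the number of labels that need individual attention from $n$ to about $ne^{-\kappa(\varepsilon)/\alpha}$, and our lower bounds show that the resulting tester is optimal. Theorems 4 and 6 are tight up to constants. Theorem 5 leaves the powers of $\log n$ undetermined, and it does not cover $\alpha/\varepsilon\to1$ or $\varepsilon\to1$. A further direction is to characterize the cost for each individual template.

# Appendix

## A Additional Definitions and Facts

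Throughout, $K=\lceil3\log n\rceil$.

**Definition 7 (Matched Multisets).** Let $E\ge1$. Two multisets $A_0,A_1$ in an interval $I$, of equal size at most $n$, are *$E$-matched on $I$* if $\|A_0-A_1-\nu\|\le E$ for some signed measure $\nu$ on $I$ that annihilates all polynomials of degree at most $K$. Note that $\|\nu\|\le2n+E$.

**Definition 8 (Shuffled Law).** Given a rate $N$, let $\pi_x$ be the Poisson law of mean $Nx$. For a multiset $A$, put its values in uniformly random order and draw an independent count from $\pi_x$ for each value $x$. The law of the count vector is denoted by $P_A$.

**Lemma 9.** Fix $\bar t<1$. Uniformly for $0<t\le\bar t$ and $0\le x\le1$, we have $\kappa(t)=\Theta(t^2)$ and $\kappa((1-x)t)\ge(1-O(x))\kappa(t)$. The minimizing $\beta$ satisfies
$$\log(1+t/\beta)=\Theta(t),\qquad-\log\big(1-t/(1-\beta)\big)=\Theta(t).$$

*Proof.* The function being minimized equals
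$$\int_0^t\frac{t-y}{(\beta+y)(1-\beta-y)}\,dy.$$
Taking $\beta=(1-t)/2$ gives $\kappa(t)=O(t^2)$. By convexity, the slope of $\kappa$ on $[0,t]$ is at most $\kappa(t')/(t'-t)=O(t)$, where $t'=\min\{2t,(1+t)/2\}$. This gives the second claim.

The integral is strictly convex in $\beta$. It tends to infinity as $\beta\to0$, and its slope tends to $+\infty$ as $\beta\to1-t$. Its minimizer is therefore unique, interior and continuous in $t$. Monotonicity of $1/(z(1-z))$ on each side of $1/2$ gives $1/2-t\le\beta\le1/2$. This proves the last claim for $t\le1/4$, and compactness proves it for $1/4\le t\le\bar t$. ∎

## B Proofs of Main Theorems

### B.1 Proof of Lemma 3

For $\tau\ge0$, put
$$\phi_\tau(x,y)=(x-\tau)_+-(y-\tau)_+-\mathbf 1\{y>\tau\}(x-y).$$
This equals $|x-\tau|$ if $\min(x,y)\le\tau<\max(x,y)$, and zero otherwise. Since $p$ and $q$ share a template, the first two terms cancel on summation:
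$$0\le\sum_i\phi_\tau(p_i,q_i)=\sum_{i:\,q_i>\tau}(q_i-p_i)\le D^*. \tag{2}$$
Direct integration gives, for $a\ge0$ and $y+a>0$,
$$\int_0^\infty\frac{\phi_\tau(x,y)}{\tau+a}\,d\tau=(x+a)\log\frac{x+a}{y+a}-x+y. \tag{3}$$

Take $a=\theta/n$, $\bar p_i=\min(p_i,1/k)+a$ and $\bar q_i=\min(q_i,1/k)+a$. These vectors have the same sum $Z\le1+\theta$. Truncating both arguments at $1/k$ does not increase $\phi_\tau$, and makes it zero for $\tau\ge1/k$. Thus (2) and (3) give
$$Z\,\mathrm{KL}(\bar p/Z\,\|\,\bar q/Z)\le\int_0^{1/k}\frac{D^*}{\tau+a}\,d\tau=D^*\log\Big(1+\frac n{\theta k}\Big).$$

For $i>k$ we have $q_i\le1/k$, so $(\bar q_i-\bar p_i)_+=(q_i-p_i)_+$. The left side is therefore at least $Z\kappa((\mathrm{TV}(p,q)-\eta_k)/Z)$. By convexity and $\kappa(0)=0$, this expression is nonincreasing in $Z$. ∎

### B.2 Proof of Theorem 4

**Upper bound.** If $n\varepsilon^4\le1$, the claimed minimum has order $\sqrt n/\varepsilon^2$, and (F1) applies. Otherwise it has the order of its second term. In that case take
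$$k=\lceil\varepsilon^{-4}\rceil,\qquad\eta=\varepsilon/2,\qquad\xi=\frac{\varepsilon^2}{9\log(1+n/k)}.$$
Suppose $\mathrm{TV}(p,q)\ge\varepsilon$ and $\eta_k<\eta$. Lemma 3 with $\theta=1$ gives $D^*\log(1+n/k)\ge\varepsilon^2/4$, so (1) holds. The cost is $O(\sqrt k/\varepsilon^2+\xi^{-2})$, as required.

**Lower bound.** For a small constant $c$, let
$$J=\big\lfloor c\min\{n^{1/4},\ \varepsilon^{-1}\log(2+n\varepsilon^4)\}\big\rfloor.$$
If $J<4$, the claim is $\Omega(\varepsilon^{-2})$. This follows by exchanging the entries of $(\frac{1+\varepsilon}2,\frac{1-\varepsilon}2)$. For $J\ge4$ we prove a lower bound of order $J^2/\varepsilon^2$.

Put $h=256\varepsilon$. Level $j\in\{0,\dots,J\}$ has $n_j=\lceil J^3e^{(J-j)h}\rceil$ labels of probability $v_j=v_0e^{jh}$, where $v_0$ normalizes $q$. There are at most $4J^4e^{Jh}\le n$ labels when $c$ is small. With $W=J^3v_J$,
$$W\le n_jv_j\le2W,\qquad\frac1{4J}\le W\le\frac1J,\qquad v_j\le\frac W{J^3}.$$

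For $0\le j<J$, exchange the values of
$$a_j=\Big\lfloor\frac{\min(j+1,J-j)}J\cdot\frac W{8v_j}\Big\rfloor$$
pairs of labels between levels $j$ and $j+1$. The pairs can be disjoint, because $a_{j-1}+a_j\le n_j$. Then shuffle the values within each level, uniformly and independently. Call the result $p$.

The mass moved from level $j+1$ to level $j$ is $F_j=a_jv_j(e^h-1)$. Set $F_{-1}=F_J=0$. For every outcome,
$$\mathrm{TV}(p,q)=\sum_jF_j\ge hWJ\Big(\frac1{32}-\frac1{J^3}\Big)\ge\varepsilon.$$
The mass of level $j$ changes by only $g_j=F_j-F_{j-1}=O(\varepsilon/J^2)$.

Let $p'$ be an independent copy of $p$, and let $Y_j=\sum_i(p_i-q_i)(p_i'-q_i)/q_i$, summed over level $j$. For $N$ samples,
$$1+\chi^2(\mathbb E\,p^{\otimes N}\|q^{\otimes N})=\mathbb E\Big(1+\sum_jY_j\Big)^N\le\prod_j\mathbb E\,e^{NY_j}.$$
Given $p'$, the variable $Y_j$ has mean $g_j^2/(n_jv_j)$, and a transposition of the shuffle changes it by $O(\varepsilon^2v_j)$. Exposing the shuffle one position at a time gives a martingale with increments of that size. By the Azuma–Hoeffding bound, the logarithm of the product is at most
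$$\sum_j\Big(\frac{Ng_j^2}{n_jv_j}+O(N^2\varepsilon^4n_jv_j^2)\Big)=O\Big(\frac{N\varepsilon^2}{J^2}+\frac{N^2\varepsilon^4}{J^4}\Big).$$
If $N$ is a small multiple of $J^2/\varepsilon^2$, the two sample laws have distance below $1/3$, and no tester succeeds. ∎

### B.3 A Pair of Hard Priors

Theorems 5 and 6 use the same construction. We first prove Lemmas 10 and 11 and then combine them in Lemma 12.

Let $c_0,\gamma_0$ be small constants. Assume $\alpha\le c_0\varepsilon$, and take a slack parameter $\gamma$ with $1/K\le\gamma\le\min(\gamma_0,1/L)$. We will often use
$$L\alpha=\kappa(\varepsilon)=\Theta(\varepsilon^2),\qquad L\ge2\varepsilon/c_0.$$
Set $h=\gamma\varepsilon$ and $v_j=(4/n)e^{jh}$. Level $j$ consists of the labels with reference value $v_j$. For now, multiplicities may be nonnegative real numbers.

**Lemma 10 (Ladder).** There is a reference of mass one on levels $0,\dots,G-1$, with
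$$\frac L{\gamma\varepsilon}\le G=O\Big(\frac L{\gamma\varepsilon}\Big),\qquad V:=v_{G-1}=\Theta(e^L/n),$$
and there are two rearrangements of it with the following properties.

1. The *far* rearrangement has distance at least $(1+\gamma)\varepsilon$. It multiplies each value by $1+O(\varepsilon)$.
2. The *close* rearrangement has distance at most $(1-\gamma)\alpha$. It changes only $O(1/\gamma)$ levels, called *end levels*.
3. Every level receives the same total mass under both.

*Proof.* Let $t=(1+\gamma)\varepsilon$, and let $\beta$ attain $\kappa(t)$. Round $1+t/\beta$ up to $u_+=e^{rh}$ and $1-t/(1-\beta)$ down to $u_-=e^{-sh}$, with integers $r,s$. By Lemma 9, $b:=r+s=\Theta(1/\gamma)$, and each logarithm changes by a factor $1+O(\gamma)$.

A *block* has one label on each of $b$ consecutive levels, in positions $0,\dots,b-1$. Give position $x$ the value of position $x+r \bmod b$. The ratio of new to old value is $u_+$ or $u_-$. For a block of unit mass, the distance and divergence from the reference are therefore
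$$t'=\Big(\frac1{u_+-1}+\frac1{1-u_-}\Big)^{-1},\qquad\kappa'=\frac{(1-u_-)\psi(u_+)+(u_+-1)\psi(u_-)}{u_+-u_-},$$
where $\psi(z)=z\log z-z+1$. Rounding does not decrease $t'$, and it changes each factor in $\kappa'$ by $1+O(\gamma)$. Hence $t'\ge t$ and $\kappa(\varepsilon)\le\kappa'\le(1+O(\gamma))\kappa(\varepsilon)$.

Let $f_x$ be the net mass lost by the positions above $x$ in this block, with $f_x=0$ outside $0\le x\le b-2$. Equations (2) and (3), with $a=0$, give
$$f_x\ge0,\qquad h\sum_xf_x=\kappa'.$$

Take $J=\lceil\kappa'/((1-\gamma)\alpha h)\rceil$ and $G=J+b-1$. Then $L\le Jh\le(1+O(\gamma))L$, and $J\ge b$ when $c_0$ is small. This gives the bounds on $G$ and $V$. For each $0\le j<J$, use copies of the block starting at level $j$ with total mass $1/J$. The far rearrangement rotates every block.

Position $x$ of a unit block gains $f_x-f_{x-1}$. By telescoping, level $j$ gains $(f_j-f_{j-J})/J$. Thus level $x$ gains $f_x/J$ and level $J+x$ loses the same amount, for $0\le x\le b-2$. All other totals are unchanged.

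The close rearrangement exchanges $f_x/(J(v_{J+x}-v_x))$ pairs between levels $x$ and $J+x$. There are enough labels for this. Indeed, the far rearrangement adds at most $(u_+-1)v_x$ per label of the first level and removes at most $(1-u_-)v_{J+x}$ per label of the second, and both amounts are at most $v_{J+x}-v_x$. The exchanges reproduce all level totals. Their distance is $\sum_xf_x/J=\kappa'/(Jh)\le(1-\gamma)\alpha$. ∎

**Lemma 11 (Moment Correction).** Let $\Delta$ be a finite signed measure on $[c-w,c+w]$ that annihilates linear polynomials, and let $S=\int(x-c)^2\,d|\Delta|$. There is a signed measure $\sigma$ on $K+2$ points of $[c,c+(K^2+1)w]$ with the same moments of orders $0,\dots,K$ as $\Delta$, such that
$$\int|x-c|\,d|\sigma|=O(S/w),\qquad\|\sigma\|=O(S/w^2).$$

*Proof.* Translate so that $c=0$. Let $T(y)=T_K(1+2(w-y)/(K^2w))$, where $T_K$ is the Chebyshev polynomial. There are points $w=y_0<\dots<y_K=(K^2+1)w$ with $T(y_k)=(-1)^k$. Let $\Lambda_k$ be their Lagrange polynomials.

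On $(-\infty,w]$, each $(-1)^k\Lambda_k$ is nonnegative and nonincreasing. For $|y|\le w$ this gives
$$\sum_k|\Lambda_k(y)-\Lambda_k(0)|=|T(y)-T(0)|=O(|y|/w).$$
The last step holds because $T$ is positive, decreasing and convex on $(-\infty,w]$, and $T(-2w)\le\cosh\sqrt{12}$.

Put $c_k=\int y\Lambda_k(y)\,d\Delta=\int y(\Lambda_k(y)-\Lambda_k(0))\,d\Delta$. Then $\sum_k|c_k|=O(S/w)$, so
$$\sigma=\sum_k\frac{c_k}{y_k}(\delta_{y_k}-\delta_0)$$
satisfies both bounds. Both measures annihilate constants. For $\deg f\le K$, interpolation gives $\int yf\,d\sigma=\sum_kc_kf(y_k)=\int yf\,d\Delta$. ∎

**Construction of the groups.** Hypothesis 0 is close and hypothesis 1 is far. Let $\mu_{j,\omega}$ count the values received by level $j$ under hypothesis $\omega$, and put $\Delta_j=\mu_{j,0}-\mu_{j,1}$. Each $\Delta_j$ annihilates linear polynomials. Because the template is shared, $\sum_j\Delta_j=0$.

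Apply Lemma 11 to $\Delta_j$ with $c=v_j$ and
$$w_j=LV/\gamma^2\ \text{ on end levels},\qquad w_j=Lv_j/\gamma^2\ \text{ on other levels}.$$
The support condition holds because $\varepsilon\le L$ and $v_j-v_0=O(Lv_j)$ for all $j$. Denote the corresponding $S$ by $S_j$, and write the resulting measure as $\sigma_j=\sigma_j^+-\sigma_j^-$. Form $G+1$ groups of labels with the following values.

| Group | Center | Hypothesis 0 | Hypothesis 1 |
|---|---|---|---|
| Level $j$ | $v_j$ | $\mu_{j,0}+\sigma_j^-$ | $\mu_{j,1}+\sigma_j^+$ |
| Reserve | $v_0$ | $\sum_j\sigma_j^+$ | $\sum_j\sigma_j^-$ |

In each row, the moments up to order $K$ agree. For the reserve this follows from $\sum_j\Delta_j=0$. The two hypotheses also have the same values overall.

We now make the multiplicities integral.

- Round down the number of copies of each block. Each level loses at most $b$ labels.
- Replace each exchange count $z$ by $(\lfloor z\rfloor-b)_+$, so that the exchanges remain possible.
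- Round down $\sigma_j^+$ and $\sigma_j^-$. Equalize their sizes by adding at most $K+2$ copies of $v_j$ to one of them. Use the same rounded multisets in the level and in the reserve.

The hypotheses still have the same values overall, and each group is $O(GK)$-matched.

Finally, we may add *pads* to each group, identical under both hypotheses. The *offset* of a value is its distance from the center of its group. A padding is *admissible* if it has at most $n/4$ labels, total mass $O(\gamma^2)$ and total offset $O(\gamma^2\alpha)$.

The reference $q$ gives each ladder label its original value and each extra label its value under hypothesis 0. Under prior $\omega$, the vector $p$ is obtained by independently shuffling the hypothesis-$\omega$ values within each group. All vectors are divided by their common total $Z$.

**Lemma 12.** Suppose that $n$ is large, the padding is admissible, and
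$$G^4V\le K^{-C_*} \tag{4}$$
for a sufficiently large constant $C_*$. Then the construction uses at most $n$ labels, $Z=1+O(\gamma^2)$, and the extra values have total offset $O(\gamma^2\alpha)$. Both priors are supported on $\Pi(q)$. We always have $\mathrm{TV}(p,q)\le\alpha$ under prior 0 and $\mathrm{TV}(p,q)\ge\varepsilon$ under prior 1.

*Proof.* A far offset on level $j$ is $O(\varepsilon v_j)$. The close offsets sum to at most $2\alpha$, and each is $O(\gamma^2w_j)$. Therefore
$$\sum_jS_j/w_j=O(\gamma^2\varepsilon^2/L+\gamma^2\alpha)=O(\gamma^2\alpha).$$
By Lemma 11, this bounds the total offset of the corrections in the levels. It also bounds their offset in the reserve, since $v_j-v_0\le w_j$. Their number is
$$O\Big(\sum_jS_j/w_j^2\Big)=O\Big(\frac{\gamma^4\alpha}{Lv_0}\Big)=O(\gamma^4n),$$
so their mass is $O(\gamma^2)$.

Rounding adds $O(GK)$ labels and changes the mass by $O(GKV)$. It adds offset $O(GKLV)=O(G^3KV\alpha)$, where we used $\alpha\ge2\varepsilon^2/L\ge L/G^2$. By (4), these changes fit within the stated bounds. The ladder has at most $1/v_0=n/4$ labels, so the total is at most $n$. Unused labels get probability zero.

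The inclusion in $\Pi(q)$ holds by construction. In the reference, only extra labels have nonzero offset. By the triangle inequality through the group centers, $2Z\,\mathrm{TV}(p,q)$ equals the total offset of the ladder values up to $O(\gamma^2\alpha)$, for every shuffle. That total is at most $2(1-\gamma)\alpha$ under hypothesis 0. Under hypothesis 1 it is at least $2(1+\gamma)\varepsilon(1-O(\gamma^2))$. Taking $\gamma_0$ small finishes the proof. ∎

Independent Poisson counts with means $N$ times the unnormalized values amount to $\mathrm{Poi}(NZ)$ samples from $p$. When $N$ is large, there are at least $N/2$ samples with probability close to one. To prove $\mathcal N>N/2$, it therefore suffices to show that the products of the groups' shuffled laws under the two hypotheses have distance at most $1/10$.

### B.4 Proof of Theorem 5

We first bound the distance between shuffled laws when each label carries little information.

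**Lemma 13.** Let $c>0$ and $z_x=(x-c)\sqrt{N/c}$. Suppose that $A_0,A_1$ are $E$-matched on an interval where $|z_x|\le1$, and that each contains at least $M$ copies of $c$. Then
$$\mathrm H^2(P_{A_0},P_{A_1})=O(I\log n+E^2/M),\qquad I=\frac1M\sum_{x\in A_0+A_1}z_x^2.$$
If all values are at most $c$ and $Nc\le1$, the same bound holds with $I=Nc$.

*Proof.* Let $A$ be either multiset and let $m$ be its size. Take $x$ uniform in $A$, and set
$$\bar\pi=\mathbb E\,\pi_x,\qquad I_A=\sum_{a\ge0}\frac{\operatorname{Var}\pi_x(a)}{\bar\pi(a)}.$$
Write $X_t$ for the counts and $x_t$ for the shuffled values. The chain rule and data processing give
$$\mathrm{KL}(P_A\|\bar\pi^{\otimes m})=\sum_t\mathrm I(X_t;X_{<t})\le\sum_t\mathrm I(X_t;x_{<t}).$$
Given $x_{<t}$, the law of $X_t$ is the average of $\pi_x$ over the $m-t+1$ remaining values. These form a uniform sample without replacement. Bounding KL by $\chi^2$ shows that term $t$ is at most $I_A/(m-t+1)$. Hence
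$$\mathrm H^2(P_A,\bar\pi^{\otimes m})\le I_A(1+\log n). \tag{5}$$

Use the inner product $\langle f,g\rangle_c=\sum_af(a)g(a)/\pi_c(a)$, for which $\langle\pi_x,\pi_y\rangle_c=e^{z_xz_y}$. Since $\bar\pi\ge(M/m)\pi_c$,
$$I_A\le\frac1M\sum_{x\in A}\|\pi_x-\pi_c\|_c^2=\frac1M\sum_{x\in A}(e^{z_x^2}-1)\le\frac2M\sum_{x\in A}z_x^2.$$
In the second case of the lemma, term $a\ge1$ of $I_A$ is at most $\max_x\pi_x(a)\le(Nc)^a/a!$, and term $0$ is at most $e(Nc)^2$. Thus $I_A\le5Nc$.

It remains to compare the two product laws. Using $\bar\pi\ge(M/m)\pi_c$ again,
$$\mathrm H^2(\bar\pi_0^{\otimes m},\bar\pi_1^{\otimes m})\le\frac1M\Big\|\int\pi_x\,d(A_0-A_1)\Big\|_c^2=\frac1M\sum_{k\ge0}\frac1{k!}\Big(\int z_x^k\,d(A_0-A_1)\Big)^2.$$
The integrals have modulus at most $E$ for $k\le K$, and at most $2n$ for all $k$. The sum is therefore $O(E^2)$. Combine this with (5) by the triangle inequality for $\mathrm H$. ∎

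We now prove the theorem. Write $\ell=\min(1,L)$, so that $\varepsilon\le\ell$, and
$$Q=\frac n{\sinh^2(L/2)}=\Theta\Big(\frac{ne^{-L}}{\ell^2}\Big).$$

**Upper bound.** Let $C_0$ be a large constant. We may assume $L\le C_0+\log n$. Otherwise, increase $\alpha$ until equality holds, at which point $Q=O(1)$.

If $L\le C_0$, then (F2) on the whole domain costs $\tilde O(\sqrt n/\varepsilon^2+Q)$. This suffices because $Q=\Omega(n)$ and $\sqrt n/\varepsilon^2\le n+\varepsilon^{-4}$. If $L>C_0$ and $n\varepsilon^4\le1$, then (F2) costs $\tilde O(\sqrt n/\varepsilon^2)$, which also suffices.

In the remaining case, take $\xi=\alpha/L$ and $\eta=C_1\varepsilon/L$, with $C_1$ large enough that $\eta\ge2\alpha$. Suppose that $\mathrm{TV}(p,q)\ge\varepsilon$ and (1) fails. Lemma 3 with $\theta=1/L$ and Lemma 9 give
$$\log\Big(1+\frac{nL}k\Big)\ge\frac{(1-O(1/L))\,\kappa(\varepsilon)}{(1+2/L)\,\alpha}\ge L-C_2,$$
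where $C_2$ does not depend on $C_0$. Choose $k=\lceil nLe^{C_2+1-L}\rceil$. For large $C_0$ we have $k\le n$, and the displayed inequality is false. Thus TempTest is correct.

Since $\alpha/\eta^2=O(L)$ and $\xi^{-2}=O(L^4/\varepsilon^4)$, its cost is
$$\tilde O(\sqrt k/\varepsilon^2+k+\varepsilon^{-4})=\tilde O(Q+\varepsilon^{-4}).$$

**Lower bound.** Theorem 4 and monotonicity give the first term. For $\varepsilon>1/256$ that term is a constant, and the bound is trivial. It remains to obtain $Q$.

We may assume $\alpha\le c_0\varepsilon$, since lowering $\alpha$ to this value changes $Q$ by a constant factor. For a large constant $C$, we may also assume
$$ne^{-L}\ge K^C(\ell/\varepsilon)^4. \tag{6}$$
Indeed, if (6) fails then $Q=O(K^C\min\{\sqrt n/\varepsilon^2,\varepsilon^{-4}\})$, and we are done.

By (6), $n$ is large and $L\le\log n$. Use the construction of Appendix B.3 with $\gamma=1/K$. Then $G=O(K^2\ell/\varepsilon)$, so $G^4V=O(K^{8-C})$ and (4) holds. Set
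$$N=\frac1{K^{C'}\ell^2V}=\Theta(Q/K^{C'}).$$
We choose $C'$ large first and $C$ much larger afterwards. The exponents written $O(1)$ below depend on neither.

Before padding, every offset is $O(K^4LV)$. The squared offsets, summed over all groups and both hypotheses, are at most $K^{O(1)}\varepsilon^2V$. For the far ladder values this follows from Lemma 10. For all other values, multiply the largest offset by the total offset $O(\alpha)$.

*Narrow groups.* These are all the groups if $L\le1$, and the levels other than end levels if $L>1$. Pad a narrow group of center $c$ with $M=\lceil\gamma^2/(Gc)\rceil$ copies of $c$. Together these pads have offset zero, mass $O(\gamma^2)$ and $O(\gamma^2n)$ labels.

In each narrow group, $z_x^2\le K^{O(1)}NL^2V\le K^{O(1)-C'}\le1$. Here we used $V=\Theta(v_0)$ when $L\le1$. By Lemma 13 with $E=O(GK)$, the squared Hellinger distances of these groups sum to at most
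$$K^{O(1)}\big(NG\varepsilon^2V+G^4V\big)\le K^{O(1)-C'}+K^{O(1)-C}.$$

*Wide groups.* If $L>1$, the $O(K)$ end levels and the reserve remain. Their values are at most some $B=K^{O(1)}V$. Pad each with $M=G^2K^4$ copies of $B$. These pads have $K^{O(1)}G^2$ labels, and their total mass and offset are at most $K^{O(1)}G^2V$. This is at most $\gamma^2\alpha$, because $\alpha\ge G^{-2}$ and $C$ is large.

The second case of Lemma 13, with $c=B$, bounds the sum of their squared Hellinger distances by
$$O\big(K(KNB+K^{-2})\big)\le K^{O(1)-C'}+O(1/K).$$

The padding is admissible, so Lemma 12 applies. Squared Hellinger distance is subadditive over independent groups, and $\mathrm{TV}\le\mathrm H$. The two observation laws therefore have distance at most $1/10$. Finally, $N$ is large by (6). Hence $\mathcal N=\Omega(Q/K^{C'})$. ∎

### B.5 Proof of Theorem 6

The next lemma replaces Lemma 13 and permits Poisson means of order $K$.

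**Lemma 14.** Let $A_0,A_1$ be $O(K)$-matched on $[0,K/(100N)]$, each with $O(K)$ distinct values. Let $M=\lfloor n/K^4\rfloor$, and pad both with $3M$ copies of $a/N$ for each $a=1,\dots,K$. The resulting shuffled laws have total variation distance at most $K^{O(1)}n^{-1/6}$.

*Proof.* By exchangeability, it suffices to compare the fingerprints $\sum_i\mathbf e_{X_i}$, where $\mathbf e_0=0$ and $\mathbf e_1,\mathbf e_2,\dots$ are unit vectors. The fingerprint of the pads has law $\zeta*\zeta*\zeta$, where $\zeta$ corresponds to $M$ copies of each pad value. Put $\partial_a=\delta_{\mathbf e_a}-\delta_0$.

*Smoothness of the pads.* A Poisson variable of mean $a$ takes the values $a-1$ and $a$ with equal probability, of order $a^{-1/2}$. Condition on which pads of mean $a$ take one of these two values, and on all other counts. If there are $M'$ such pads, the number that take the value $a$ is $\mathrm{Bin}(M',1/2)$. Shifting this law by one changes it by $O((M'+1)^{-1/2})$ in norm. Averaging over $M'$ gives
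$$\|(\delta_{\mathbf e_a}-\delta_{\mathbf e_{a-1}})*\zeta\|=O(K^{1/4}/\sqrt M).$$
By telescoping, $\|\partial_a*\zeta\|\le\rho$ for all $a\le K$, where $\rho=K^{O(1)}n^{-1/2}$. Applying $j\le3$ such differences to the full pad law therefore gives norm at most $\rho^j$.

*Division into pieces.* Replace each non-pad count above $K$ by zero. This changes the outcome with probability at most $n(e/100)^K\le1/n$. Divide each $A_\omega$ into $R=\lceil n^{1/3}\rceil$ identical pieces and $O(RK)$ leftover labels. Deleting the leftovers changes the fingerprint law by $O(RK\rho)$.

Let $Y_\omega\in\mathbb Z^K$ be the fingerprint of one piece. The counting measures of the two pieces differ by $\nu/R$ plus a measure of norm $O(K)$, with $\nu$ as in Definition 7. The means and covariances of $Y_\omega$ are formed from integrals of $\pi_x(a)$ and $\pi_x(a)\pi_x(a')$ against these counting measures.

As functions of $\lambda=Nx$, the integrands have Taylor coefficients bounded in modulus by those of $e^{4\lambda}$. For $\lambda\le K/100$, they are within $e^{-K}\le n^{-3}$ of polynomials of degree $K$. Thus the means and covariances of $Y_0$ and $Y_1$ differ entrywise by $O(K)$.

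Let $z$ be a nearest integer vector to $\mathbb EY_0$. The first and second moments of $Y_0-z$ and $Y_1-z$ differ by $K^{O(1)}$. Each coordinate of $Y_\omega$ is a sum of at most $n/R$ independent indicators, so
$$\mathbb E\|Y_\omega-z\|_1^3\le K^{O(1)}(n/R)^{3/2}.$$

*Replacing one piece.* Walking from $0$ to $y\in\mathbb Z^K$ in unit steps expresses $\delta_y-\delta_0$ as a sum of $\|y\|_1$ terms $\pm\delta_{y'}*\partial_a$, with $\|y'\|_1\le\|y\|_1$. Apply this expansion three times. It writes $\delta_y=\prod_a(\delta_0+\partial_a)^{*y_a}$ as its Taylor polynomial of degree two in the $\partial_a$, plus at most $\|y\|_1^3$ signed translates of third differences. The Taylor coefficients are $1$, $y_a$, $y_ay_{a'}$ and $\binom{y_a}2$.

Substitute $y=Y_\omega-z$, take expectations, subtract, and convolve with the pad law. The constant terms cancel. Replacing one piece therefore changes the fingerprint law by at most
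$$K^{O(1)}\big(\rho+\rho^2+\rho^3(n/R)^{3/2}\big)=K^{O(1)}n^{-1/2}.$$
Convolution with the other pieces cannot increase this norm. Summing over the $R$ replacements proves the lemma. ∎

We now prove the theorem. The upper bound is (F3). For the lower bound, take $\bar\varepsilon=\varepsilon$ and decrease $\alpha$ if necessary so that $\alpha\le c_0\varepsilon$. Use Appendix B.3 with the constant $\gamma=\min(\gamma_0,1/L)$. Then $G=O(1)$ and $V=O(1/n)$, so (4) holds for large $n$.

Each group is $O(K)$-matched and has $O(K)$ distinct values, all of size $O(K^2/n)$. Take $N=cn/K$ with $c$ small enough that these values are at most $K/(100N)$. Pad every group as in Lemma 14. The pads have $O(n/K^3)$ labels and total mass and offset $O(1/K)$, so the padding is admissible for large $n$.

Lemma 12 shows that the priors are valid instances of the two hypotheses. Lemma 14, summed over the constantly many groups, shows that their observation laws have distance $o(1)$. Hence $\mathcal N(n,\alpha,\varepsilon)>N/2=\Omega(n/\log n)$. ∎
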